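# Measure Selection by Likelihood of Evidence: A Uniqueness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger (1998) proposed to select from a set of probability measures those most likely to have produced that set as evidence. He asked which formal conditions, and which selection functions, correspond to this idea. We state four qualitative principles, one of them representation independence, and prove that exactly one likelihood ordering satisfies them on closed convex sets. It is given by an explicit formula. The resulting selection function differs from both maximum entropy and center of mass, and extends maximum likelihood estimation from coarse data to arbitrary convex constraints.

## 1 INTRODUCTION

Probabilistic information is often incomplete. It confines an unknown distribution on a finite state space $A$ to some set $J$, and leaves us to choose a subset $I(J)\subseteq J$ to work with. When the aim is to add as little information as possible, this choice has a complete theory: Shore and Johnson (1980) and Paris and Vencovská (1990) gave short lists of principles that only entropy maximization satisfies.

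Jaeger (1998) observed that commonsense reasoning often pursues another aim. That we were told $J$ is itself an observation, and we can look for the distributions that best explain it. In one of his examples, one of two parties is reported to have at least 5% of the vote, and the other at least 55%. Maximum entropy gives the first party 45%, and center of mass gives it 25%. Reading the report as a partial count gives about 8%. Jaeger called the underlying idea the *maximum likelihood of evidence desideratum*. He left open how to turn it into formal conditions, and whether any selection function would meet them. As a separate topic he studied representation independence, a requirement known to be very restrictive (Paris 1994, Halpern & Koller 2004).

The purpose of this paper is to answer Jaeger's question by joining his two topics. We require that comparisons of likelihood be continuous, representation independent, and preserved when bodies of evidence are pooled, and that the most likely measures satisfy the given constraints. We prove that measures $P$ must then be ranked by

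$$L(J,P)=\mathbf E\,\max_{S\in J}\sum_{a\in A}S(a)\,\bigl(\ln P(a)+G_a\bigr), \tag{1}$$

where the $G_a$ are independent Gumbel variables. The principles mention no numerical likelihood, logarithm or noise distribution. In the election example, (1) yields $1/12$, which is Jaeger's answer.

Several lines of earlier work are related. Jaeger (2001, 2003) developed statistical models and equivariance conditions for constraints regarded as data. Our pooling principle is adapted from Young (1975) and from Gilboa and Schmeidler (2003), who derive additive rankings of theories from precise observations. Whitmeyer (2026, Proposition 2.1) characterizes expected log-likelihood by different axioms when the evidence is a single measure. When $J$ is the core of a belief function, (1) reduces to the log-likelihood for data coarsened at random (Heitjan & Rubin 1991).

Expected perturbed maxima are also familiar, as a smoothing device in machine learning (Hazan & Jaakkola 2012, Berthet et al. 2020). Yellott (1977) singled out Gumbel noise by an invariance under replication of alternatives, but within an assumed additive noise model. We know of no earlier characterization of a likelihood for general convex evidence.

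## 2 PRINCIPLES FOR THE LIKELIHOOD OF EVIDENCE

All state spaces are finite and nonempty. We write $\Delta A\subseteq\mathbf R^A$ for the probability measures on $A$, $\Delta^+A$ for the strictly positive ones, $U$ for the uniform measure, and $\delta_a$ for a point mass. For $E\subseteq A$ we regard $\Delta E$ as a face of $\Delta A$. Logarithms and quotients of vectors are taken componentwise.

Let $\mathscr KA$ be the space of nonempty closed convex subsets of $\Delta A$, with the Hausdorff metric. We identify a measure $R$ with $\{R\}$. Sums of sets are Minkowski sums, and $h_J(u):=\max_{S\in J}\langle S,u\rangle$ is the support function of $J$. For a map $\pi:A\to B$, the image measure of $P$ is $\pi P$, and $\pi^{-1}K:=\{P\in\Delta A\mid \pi P\in K\}$.

To speak of the most likely source of some evidence, we need a comparison of possible sources.

**Definition 2.1** A *likelihood ordering* assigns to every $A$ and every $J\in\mathscr KA$ a complete and transitive relation $\succeq_J$ on $\Delta^+A$.

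We read $P\succeq_JQ$ as "$P$ explains $J$ at least as well as $Q$", and write $\succ_J$ and $\sim_J$ for the strict and symmetric parts. The four principles are as follows.

*Compliance.* If $J\subseteq\Delta^+A$, then $\succeq_J$ has a greatest element, and all its greatest elements belong to $J$.

*Pooling.* If $P\succeq_JQ$, $P\succeq_KQ$ and $0<t<1$, then $P\succeq_{tJ+(1-t)K}Q$. The conclusion is strict if either premise is strict.

*Continuity.* The set $\{(J,P,Q)\mid P\succeq_JQ\}$ is closed in $\mathscr KA\times\Delta^+A\times\Delta^+A$.

*Representation independence.* If $\pi:A\to B$ is onto and $K\in\mathscr KB$, then $P\succeq_{\pi^{-1}K}Q$ iff $\pi P\succeq_K\pi Q$.

Compliance corresponds to the requirement $\emptyset\ne I(J)\subseteq J$. Representation independence says that evidence about $B$ can tell measures apart only through what they say about $B$.

Pooling expresses the view of constraints as data. Suppose two batches of observations have relative sizes $t$ and $1-t$, and their frequencies are known to lie in $J$ and $K$. Then what we know about the overall frequencies is exactly $tJ+(1-t)K$. If each batch favors $P$ over $Q$, so should the two together.

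An ordering *induces* a selection function by maximization, extended to the boundary by limits: $P\in I(J)$ iff $(J,P)$ is a limit of pairs $(J_k,P_k)$ in which $J_k\subseteq\Delta^+A$ and $P_k$ is greatest for $\succeq_{J_k}$.

**Definition 2.2** Let the $G_a$ $(a\in A)$ be independent with distribution function $\exp(-e^{-x-\gamma})$, where $\gamma$ is Euler's constant, so that $\mathbf EG_a=0$. For $J\in\mathscr KA$ and $P\in\Delta A$ define $L(J,P)$ by (1), with $0\cdot(-\infty)=0$. Let $\succeq^{le}_J$ be the ordering of $\Delta^+A$ by $L(J,\cdot)$, and let $I_{le}(J)$ be the set of maximizers of $L(J,\cdot)$ on $\Delta A$.

**Theorem 2.3** The ordering $\succeq^{le}$ is the one and only likelihood ordering that satisfies compliance, pooling, continuity and representation independence. It induces the selection function $I_{le}$.

Section 3 proves the existence part and describes $I_{le}$. Section 4 proves uniqueness.

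## 3 LIKELIHOOD OF EVIDENCE VS. MAXIMUM ENTROPY

We begin with some identities. Directly from (1),

$$L(tJ+(1-t)K,P)=tL(J,P)+(1-t)L(K,P). \tag{2}$$

For any map $\pi:A\to B$ and any $K\in\mathscr KB$ with $K\subseteq\Delta\pi(A)$,

$$h_{\pi^{-1}K}(u)=\max_{T\in K}\sum_{b\in\pi(A)}T(b)\max_{\pi(a)=b}u_a. \tag{3}$$

This remains true when some $u_a$ are $-\infty$. The variable $\max_{a\in E}(\ln P(a)+G_a)$ has distribution function $\exp(-P(E)e^{-x-\gamma})$, and such maxima over disjoint sets are independent. Hence

$$L(\pi^{-1}K,P)=L(K,\pi P),\qquad L(\Delta E,P)=\ln P(E). \tag{4}$$

**Theorem 3.1** The function $I_{le}$ has the following properties.

(i) $I_{le}(J)$ is a nonempty compact subset of $J$. A selected measure with support $E$ lies in the relative interior of $J\cap\Delta E$.

(ii) The graph $\{(J,P)\mid P\in I_{le}(J)\}$ is closed.

(iii) $I_{le}(\pi^{-1}K)=\pi^{-1}I_{le}(K)$ for all $\pi$ and $K$ as in (3).

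(iv) If $I_{le}(J)\cap I_{le}(K)$ is nonempty, it equals $I_{le}(tJ+(1-t)K)$ for $0<t<1$.

(v) $I_{le}(J)$ is a single measure for all $J$ in a dense $G_\delta$ subset of $\mathscr KA$.

**Proof:** The integrand in (1) is upper semicontinuous in $(J,P)$, and at most $\max_aG_a$. By Fatou's lemma $L$ is upper semicontinuous, so $I_{le}(J)$ is nonempty and compact. By dominated convergence $L$ is finite and continuous on $\mathscr KA\times\Delta^+A$.

Let $P\in I_{le}(J)$ have support $E$. Since $L(J,P)>-\infty$, the set $J\cap\Delta E$ is nonempty. For measures with support $E$, only this part of $J$ contributes to (1). So we may assume $E=A$. For $\theta\in\mathbf R^A$ put

$$P_\theta(a):=e^{\theta_a}\Big/\sum_be^{\theta_b},\qquad F(\theta):=\mathbf Eh_J(\theta+G).$$

The Lipschitz function $h_J$ is differentiable almost everywhere, and its gradient is the maximizing element of $J$. Thus $F$ is convex and differentiable, with $\nabla F(\theta)=\mathbf E\nabla h_J(\theta+G)$. The function $L(J,P_\theta)=F(\theta)-\ln\sum_ae^{\theta_a}$ is stationary at $\theta=\ln P$, so

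$$P=\mathbf E\nabla h_J(\ln P+G)\in J. \tag{5}$$

Suppose $\langle\cdot,w\rangle$ is not constant on $J$. For all $u$ near $-w$, every maximizer $S\in J$ of $\langle S,u\rangle$ has $\langle S,w\rangle<h_J(w)$. As $G$ has full support, (5) gives $\langle P,w\rangle<h_J(w)$. This proves (i).

For (ii), let $(J_k,P_k)\to(J,P)$ with $P_k\in I_{le}(J_k)$. For positive $Q$,

$$L(J,P)\ge\limsup L(J_k,P_k)\ge\lim L(J_k,Q)=L(J,Q).$$

This extends to all $Q$, because $L(J,(1-\epsilon)Q+\epsilon U)\ge L(J,Q)+\ln(1-\epsilon)$.

Part (iii) follows from (4) and (i), and part (iv) from (2). By (iv),

$$I_{le}(tJ+(1-t)P)=\{P\}\qquad(P\in I_{le}(J),\ 0<t<1). \tag{6}$$

Letting $t\to1$ gives the density in (v). By (ii), the sets $\{J\mid\operatorname{diam}I_{le}(J)<1/k\}$ are open, which completes (v). $\square$

**Proof of Theorem 2.3, existence:** Pooling follows from (2), representation independence from (4), continuity from the continuity of $L$, and compliance from Theorem 3.1(i).

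By (i) and (ii), the induced selection is contained in $I_{le}(J)$. Conversely, let $P\in I_{le}(J)$, and mix the set $tJ+(1-t)P$ with $U$, giving $U$ weight $\epsilon$. The mixture lies in $\Delta^+A$. By (6), (ii) and compactness, its greatest elements tend to $P$ as $\epsilon\to0$. Now let $t\to1$. $\square$

Theorem 3.1(iii) implies representation independence in the sense of Jaeger (1998, Definition 4.3), for closed convex sets. For $J\subseteq\Delta^+A$, part (i) is the interiority condition that he suggested as a first test for a likelihood of evidence.

Property (ii) fails for Jaeger's representation independent variant $\tilde I_{me}$ of maximum entropy. On three states, given $P(a_1)+(1+\epsilon)P(a_2)\ge0.6$, that function selects $U$ for every $\epsilon>0$, but infers $P(a_3)=0.4$ for $\epsilon=0$.

**Example 3.2** Suppose that a fraction $m(E)$ of the observations is known only to lie in $E$. Then $J=\sum_Em(E)\Delta E$, and

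$$L(J,P)=\sum_Em(E)\ln P(E).$$

This is the log-likelihood under coarsening at random. Equation (5) becomes the self-consistency equation of Turnbull (1976); see also Gill, van der Laan and Robins (1997).

On two states $a,b$, the constraint $P(a)\in[\alpha,\beta]$ defines the set $\alpha\delta_a+(1-\beta)\delta_b+(\beta-\alpha)\Delta A$. Unless the constraint is vacuous, we select

$$P(a)=\frac{\alpha}{\alpha+1-\beta}.$$

For the election interval $[0.05,0.45]$ this is $1/12$. For Jaeger's coin, with interval $[0.6,0.9]$, it is $6/7$, whereas he argued for $3/4$. His argument read the interval as a confidence interval. Such intervals shrink when samples are combined, so they are not the kind of evidence that pooling describes.

| Ordering of $P$ by | Compliance | Pooling | Continuity | Repr. independence |
|---|---|---|---|---|
| $L(J,P)$ | + | + | + | + |
| $\min_{S\in J}\langle S,\ln P\rangle$ (maximum entropy) | + | + | + | − |
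| $L(J,P)$, ties broken by $\sum_aP(a)h_J(\delta_a)$ | + | + | − | + |
| $-\min_{S\in J}\lVert S-P\rVert_1$ (entailment) | + | − | + | + |
| $-L(J,P)$ | − | + | + | + |

Table 1: Independence of the Four Principles

Table 1 shows that no principle can be omitted. Its second line is the maximin form of maximum entropy (Topsøe 1979). Indeed, the entropy maximizer $M$ of $J\subseteq\Delta^+A$ satisfies $\langle S,\ln M\rangle\ge\langle M,\ln M\rangle>\langle M,\ln P\rangle$ for $S\in J$ and $P\neq M$, so it is the unique greatest element.

The tie-breaking function in the third line is continuous, affine in $J$, and representation independent by (3). In the fourth line, the distance from $P$ to $\pi^{-1}K$ equals that from $\pi P$ to $K$: lift a nearest point using the conditional distributions of $P$. The remaining plus signs are immediate. The minus signs follow from Theorem 2.3, as each of these orderings differs from $\succeq^{le}$.

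Some familiar properties of maximum entropy are lost. Obstinacy fails: the interval $[0.8,0.9]$ contains the value $6/7$ selected from $[0.6,0.9]$, but yields $8/9$. Independence fails as well. If $J$ prescribes uniform marginals on a $2\times2$ space and $D$ is uniform on the diagonal, then

$$L(J,U)=-\ln4+\tfrac12\mathbf E\max(G_{11}+G_{22},\,G_{12}+G_{21})<-\ln2=L(J,D).$$

Here we bounded the maximum by $\max(G_{11},G_{12})+\max(G_{22},G_{21})$. Finally, like other maximum likelihood methods, $I_{le}$ makes extreme choices when the evidence permits them. Since $L\le0$, every point mass in $J$ is selected.

## 4 UNIQUENESS

Fix a likelihood ordering that satisfies the four principles. We first represent it by a numerical function, and show that compliance forces the gradient of this function, in suitable coordinates, to lie in $J$. We then show that such a gradient is an average of extreme points of $J$, and finally that the weights in this average are determined.

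### 4.1 FROM ORDERINGS TO LIKELIHOODS

Let $\mathscr CA:=\{\lambda J\mid\lambda>0,\ J\in\mathscr KA\}$, and put $\succeq_{\lambda J}:=\succeq_J$. This family is closed under addition and contains all nonzero nonnegative vectors. Pooling now applies to sums, and continuity carries over. We call a function of sets *linear* if it is additive and positively homogeneous.

**Lemma 4.1** For distinct $P,Q\in\Delta^+A$ there is a linear function $d_{PQ}$ on $\mathscr CA$ that is positive, zero or negative at $X$ according as $P\succ_XQ$, $P\sim_XQ$ or $Q\succ_XP$. It is unique up to a positive factor.

**Proof:** Call $X$ positive, neutral or negative in the three cases. By compliance, the evidence $P$ is positive and the evidence $Q$ is negative. By continuity, $P+\kappa Q$ is neutral for some $\kappa>0$.

By pooling, adding a neutral set never changes the sign. So for fixed $X$, the sign of $X+\alpha P+\beta\kappa Q$ $(\alpha,\beta\ge0)$ depends only on $t=\beta-\alpha$. By continuity it is positive as $t\to-\infty$, negative as $t\to\infty$, and neutral at some value. By pooling it is positive below that value and negative above it. Call the value $d_{PQ}(X)$.

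Taking $t=0$ shows that $d_{PQ}(X)$ has the required sign. Sums and positive multiples of neutral sets are neutral, so $d_{PQ}$ is linear. Any other such function $d'$ vanishes on neutral sets, whence $d'(X)=d'(P)\,d_{PQ}(X)$. $\square$

Put $d_{PP}:=0$. By (3), the map $K\mapsto\pi^{-1}K$ preserves mixtures. For surjective $\pi$, representation independence and the uniqueness in Lemma 4.1 therefore give

$$d_{PQ}(\pi^{-1}K)=c\,d_{\pi P,\pi Q}(K), \tag{7}$$

with $c>0$ independent of $K$.

**Lemma 4.2** If $|A|\ge3$, then $d_{PQ}$ can be scaled so that $d_{PQ}(R)=\langle R,\ln(P/Q)\rangle$ for all $R\in\Delta A$.

**Proof:** On any state space, and for $P\ne Q$, call $w(a):=d_{PQ}(\delta_a)$ the *weight* of $a$, and $(P(a),Q(a))$ its *type*. Compliance gives

$$\langle P,w\rangle>0>\langle Q,w\rangle. \tag{8}$$

Merging all states other than $a$, and using (7) and (8), shows that $w(a)$ has the sign of $P(a)-Q(a)$. Merging all states other than $a,b$ shows that, in spaces with at least three states, a ratio $w(a)/w(b)$ of nonzero weights depends only on the two types. In particular, states of equal type in such a space have equal weight.

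Let $v\ne0$ be an integer vector on $A$ with sum zero, and let $P=Q+\eta v$. We claim that, after scaling,

$$w\to v/Q\qquad(\eta\downarrow0), \tag{9}$$

uniformly for $Q$ in compact subsets of $\Delta^+A$.

Introduce the types $z^+=(\sqrt\eta+\eta,\sqrt\eta)$ and $z^-=(\sqrt\eta,\sqrt\eta+\eta)$. If $v_a>0$, form a space with one state of the type of $a$, with $v_a$ states of type $z^-$, and with one state carrying the remaining mass. The last state has equal mass under both measures, and hence weight zero. So (8) yields

$$\frac{v_a\sqrt\eta}{P(a)}<\left|\frac{w(a)}{w(z^-)}\right|<\frac{v_a(\sqrt\eta+\eta)}{Q(a)}.$$

Thus the ratio is $(1+o(1))\sqrt\eta\,|v_a|/Q(a)$. If $v_a<0$, the same asymptotic formula holds with $z^+$ in place of $z^-$. A three-state space containing $z^+$ and $z^-$ gives, again by (8), $|w(z^+)/w(z^-)|\to1$.

Since $|A|\ge3$, for small $\eta$ the types of any two states of $A$ fit into a five-state space together with $z^+$ and $z^-$. Multiplying ratios in that space proves (9).

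Now fix $R\in\Delta^+A$ and let $g(P):=\langle R,\ln P\rangle$. Its derivative at $Q$ in direction $v$ is $\langle R,v/Q\rangle$. Suppose $Q',P'\in\Delta^+A$ are rational, and $g$ has positive derivative along the whole closed segment from $Q'$ to $P'$. Divide the segment into sufficiently many equal steps. By (9) each step is a strict improvement for $\succeq_R$, so $P'\succ_RQ'$.

It follows that $g(P)>g(Q)$ implies $P\succeq_RQ$. For $P=R$ this is compliance. Otherwise, note that $g$ falls from $g(R)$ to $-\infty$ with negative derivative along each open ray from $R$. The direction from $R$ and the value of $g$ therefore identify $\Delta^+A\setminus\{R\}$ smoothly with the product of a sphere and an interval. The sphere is connected because $|A|\ge3$. So some smooth path from $Q$ to $P$ has positive $g$-derivative throughout. Inscribe a fine polygon, and move its vertices slightly to rational points. Transitivity and continuity give $P\succeq_RQ$.

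Finally, fix $P\ne Q$ and vary $R$. On the open positive orthant, $\langle R,w\rangle$ is nonnegative on one side of the hyperplane $\ln(P/Q)^\perp$ and nonpositive on the other. The hyperplane meets this orthant, so $w$ is a multiple of $\ln(P/Q)$. The factor is positive by (8). $\square$

We use this scaling from now on, so that $d_{QP}=-d_{PQ}$, and we assume $|A|\ge4$. Then

$$d_{PQ}(\Delta E)=\ln\frac{P(E)}{Q(E)}\qquad\text{if }E=A\text{ or }|A\setminus E|\ge2. \tag{10}$$

To see this, let $\pi$ merge $E$ into one state. If $\pi P=\pi Q$, both sides vanish by (7). Otherwise $P(a)\ne Q(a)$ for some $a\notin E$. Taking $K=\delta_a$ in (7) shows that $c=1$, and Lemma 4.2 gives (10). In turn, (10) shows that $c=1$ in (7) for every surjection onto $A$, by evaluation at point masses.

**Lemma 4.3** The function $\ell(J,P):=d_{PU}(J)$ is continuous on $\mathscr KA\times\Delta^+A$, and $d_{PQ}(J)=\ell(J,P)-\ell(J,Q)$.

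**Proof:** We first show that

$$d_{PQ}(J)+d_{QR}(J)+d_{RP}(J)=0. \tag{11}$$

Call the triple $(P,Q,R)$ *good* if the points $\bigl(\ln\frac{P(a)}{Q(a)},\ln\frac{Q(a)}{R(a)}\bigr)$ meet all four open quadrants. Their nonnegative combinations then fill the plane. So there is a vector $y\ge0$ with $d_{PQ}(J+y)=d_{QR}(J+y)=0$. By transitivity also $d_{RP}(J+y)=0$. The three contributions of $y$ sum to zero by Lemma 4.2, which proves (11) for good triples.

In general we may assume that $P,Q,R$ are distinct. Pass to $A\times\{1,\dots,k\}$ with $k>|A|$. Replace $J$ by its preimage under the projection, and spread $P,Q,R$ evenly over the second coordinate. This leaves the terms of (11) unchanged.

There is a positive measure $T$ that exceeds all three measures at every $(a,1)$, and is smaller than all three at every $(a,2)$: let $T(a,1)$ be close to $1/|A|$. The triples $(P,Q,T)$, $(Q,R,T)$ and $(R,P,T)$ are good. Adding their identities gives (11), and hence the formula for $d_{PQ}$.

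For continuity, let $(J_k,P_k)\to(J,P)$ and fix $Q\ne P$. Given a real number $c\ne d_{PQ}(J)$, choose $y\ge0$ with $\langle y,\ln(P/Q)\rangle=-c$. Strict comparisons persist under small perturbations. So $d_{P_kQ}(J_k)+\langle y,\ln(P_k/Q)\rangle$ eventually has the sign of $d_{PQ}(J)-c$. Its second term tends to $-c$. As $c$ was arbitrary, $d_{P_kQ}(J_k)\to d_{PQ}(J)$. Continuity of $\ell$ follows from $\ell(J,P)=d_{PQ}(J)+d_{QU}(J)$. $\square$

For $\theta\in\mathbf R^A$ define

$$F_J(\theta):=\ell(J,P_\theta)+\ln\sum_ae^{\theta_a}.$$

So far we have used compliance only for single measures. The next lemma uses it for sets.

**Lemma 4.4** $F_J(\theta)-F_J(\theta')\le h_J(\theta-\theta')$ for all $J,\theta,\theta'$.

**Proof:** Adding a constant to all coordinates of the argument adds that constant to $F_J$ and to $h_J$. So it suffices to show $\ell(J,P)-\ell(J,Q)\le h_J(\ln(P/Q))$.

For $R\in\Delta^+A$ and $N\ge1$ let

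$$M_N(R):=\max_{T\in\Delta^+A}\bigl[\ell(J,T)+N\langle R,\ln(T/R)\rangle\bigr].$$

The bracket represents $\succeq_{J+NR}$. By compliance the maximum is attained, at some $T=(S+NR)/(N+1)$ with $S\in J$. Uniformly for $R$ in a compact set,

$$N\ln(T/R)=S/R-1+O(1/N).$$

In particular, $M_N(R)\to\ell(J,R)$ as $N\to\infty$.

Use the same $T$ as a candidate for $M_N(R')$, where $R'$ lies in the same compact set. With $\delta=\lVert R-R'\rVert$, we obtain

$$\begin{aligned}M_N(R)-M_N(R')&\le N\langle R-R',\ln(T/R)\rangle+N\langle R',\ln(R'/R)\rangle\\&=\langle S,1-R'/R\rangle+O(\delta/N+N\delta^2)\\&\le h_J(\ln(R/R'))+O(\delta/N+N\delta^2).\end{aligned}$$

Apply this to consecutive members of the sequence $R_i\propto Q^{1-i/k}P^{i/k}$, $i=0,\dots,k$. Each $\ln(R_i/R_{i-1})$ equals $\frac1k\ln(P/Q)$ plus a constant vector, and these constants sum to zero. Therefore

$$M_N(P)-M_N(Q)\le h_J(\ln(P/Q))+O(1/N+N/k).$$

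Let $k\to\infty$, and then $N\to\infty$. $\square$

### 4.2 LINEAR SELECTIONS

Let $V$ be a Euclidean space of dimension $n$. A *linear selection* is a continuous linear map $s$ from the nonempty compact convex subsets of $V$ to $V$, with $s(K)\in K$. The Steiner point is the classical example (Schneider 1971). By a *cone* we mean either a simplicial cone, generated by a basis of $V$, or a half-space $H_v:=\{u\mid\langle v,u\rangle\ge0\}$ with $v\neq0$.

The following lemma resembles the random expected utility theorem of Gul and Pesendorfer (2006), except that only an average choice is given. The first step of the proof is a standard device of convex geometry (Goodey & Weil 1984).

**Lemma 4.5** Let $s$ be a linear selection and $n\ge3$. There is a nonnegative function $\nu$ on cones with the following properties.

(a) If $C\subseteq C_1\cup\dots\cup C_k$, then $\nu(C)\le\sum_i\nu(C_i)$.

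(b) Suppose $C_1,\dots,C_k$ cover $V$ and have disjoint interiors, and $h_K=\langle v_i,\cdot\rangle$ on $C_i$. Then $\sum_i\nu(C_i)=1$ and $s(K)=\sum_i\nu(C_i)v_i$.

**Proof:** Let $\Sigma$ be the unit sphere. There is a constant $c$ such that, for every $f\in C^2(\Sigma)$, the function $f+c\lVert f\rVert_{C^2}$ is the restriction of a support function. So $f$ is a difference of support functions of sets of radius $O(\lVert f\rVert_{C^2})$. By linearity and $s(K)\in K$, the map $h_K\mapsto s(K)$ therefore defines a $V$-valued distribution on $\Sigma$.

Let $(\psi_j)$ be a smooth nonnegative approximate identity on the rotation group, and put

$$s_j(K):=\int\psi_j(g)\,g^{-1}s(gK)\,dg.$$

Each $s_j$ is a linear selection, and $s_j(K)\to s(K)$. Convolving a distribution on $\Sigma$ with a smooth function on the rotation group gives a smooth function. Hence, for fixed $j$,

$$s_j(K)=\int_\Sigma h_K(u)\,\mu(u)\,du$$

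with $\mu:\Sigma\to V$ smooth. This holds first for smooth $h_K$, and then for all $K$ by continuity. Extend $\mu$ to $V\setminus\{0\}$, homogeneously of degree $-n-1$. We show that $\mu$ is a gradient.

Let $w\in\Sigma$ and $K\subseteq w^\perp$. Then $\langle w,s_j(K)\rangle=0$ and $h_K(x+tw)=h_K(x)$. The substitution $u=(x+tw)/\sqrt{1+t^2}$ gives

$$0=\int_{\Sigma\cap w^\perp}h_K(x)\int_{\mathbf R}\langle w,\mu(x+tw)\rangle\,dt\,dx.$$

Differences of support functions are dense among continuous functions, so the inner integral vanishes. By homogeneity, the line integral of $\mu$ vanishes along every line that misses the origin.

Let $\Pi$ be an affine plane missing the origin, with an oriented orthonormal frame $w,w'$. The curl

$$\omega:=\partial_w\langle w',\mu\rangle-\partial_{w'}\langle w,\mu\rangle$$

is continuous and integrable on $\Pi$, and does not change when the frame is rotated. Its integral along any line of $\Pi$ with direction $w$ is zero. For the first term this holds because $\mu$ decays at infinity. For the second it follows by differentiating the vanishing line integrals in direction $w'$. So $\omega$ integrates to zero along all lines of $\Pi$. Its Fourier transform therefore vanishes, and $\omega=0$.

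Thus the antisymmetric part of the derivative $D\mu(y)$ vanishes on every pair of directions whose span does not contain $y$. Such pairs are dense because $n\ge3$. So $D\mu$ is symmetric.

Put $f_j(y):=\langle y,\mu(y)\rangle/n$. Euler's identity gives $\nabla f_j=-\mu$. The function $h_Kf_j$ is locally Lipschitz and homogeneous of degree $1-n$. When the divergence theorem is applied to it on an annulus, the two boundary terms cancel, so $\int_\Sigma\nabla(h_Kf_j)=0$. That is,

$$s_j(K)=\int_\Sigma\nabla h_K(u)\,f_j(u)\,du. \tag{12}$$

Taking $K$ to be a nonzero point shows $\int_\Sigma f_j=1$. Let $\nu_j(C):=\int_{C\cap\Sigma}f_j$. Every cone $C$ is the normal cone at a vertex of an $n$-simplex or a segment $K$. By (12), $\nu_j(C)$ is the corresponding barycentric coordinate of $s_j(K)$. It is therefore nonnegative, and converges to a limit $\nu(C)$.

Nonnegativity on all simplicial cones gives $f_j\ge0$. So (a) holds for $\nu_j$, and (b) holds for $\nu_j$ and $s_j$ by (12). Both pass to the limit. $\square$

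### 4.3 DETERMINING THE LIKELIHOOD

**Proof of Theorem 2.3, uniqueness:** Every state space is the image of one with at least four states. By representation independence it suffices to treat $|A|\ge4$. Let $V:=\{u\in\mathbf R^A\mid\sum_au_a=0\}$, of dimension $n=|A|-1\ge3$.

Fix a smooth, compactly supported probability density $\phi$ on $V$. For nonempty compact convex $K\subseteq V$, choose $\epsilon>0$ with $U+\epsilon K\subseteq\Delta A$, and define on $V$ the smooth function

$$\Phi_K:=\epsilon^{-1}(F_{U+\epsilon K}-F_U)*\phi.$$

Since $F_J$ is affine in $J$, the function $\Phi_K$ is independent of $\epsilon$ and linear in $K$. By Lemma 4.2, $F_U$ is constant on $V$. Lemma 4.4 therefore gives $\Phi_K(\theta)-\Phi_K(\theta')\le h_K(\theta-\theta')$, and so

$$s_\theta(K):=\nabla\Phi_K(\theta)\in K.$$

The map $s_\theta$ is continuous in $K$ by Lemma 4.3, since the derivative can be put on $\phi$. It is thus a linear selection. Let $\nu_\theta$ be given by Lemma 4.5. By (10),

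$$\Phi_{\Delta E-U}=\Bigl(\ln\sum_{a\in E}e^{\theta_a}\Bigr)*\phi+\text{const}\qquad(E=A\text{ or }|E|=2). \tag{13}$$

We show in three steps that (13) determines $\nu_\theta$.

*Step 1: a mixed derivative that is the same for all cones.* Let $r_1,\dots,r_n$ be a basis of $V$, put $r_0:=-\sum_{i\ge1}r_i$, and consider the simplex

$$K=\{x\in V\mid\langle r_i,x\rangle\le\tfrac1{n+1},\ i=0,\dots,n\}.$$

Its barycentric coordinates are $\frac1{n+1}-\langle r_i,x\rangle$. The normal cone $C_i$ at its $i$th vertex is generated by the $r_j$ with $j\ne i$. Lemma 4.5(b) gives

$$\nu_\theta(C_i)=\tfrac1{n+1}-\partial_{r_i}\Phi_K(\theta). \tag{14}$$

In particular, for the cone $C$ generated by $r_1,\dots,r_n$, the function $\theta\mapsto\nu_\theta(C)$ is smooth. Define

$$\rho_C(\theta):=|\det(r_1,\dots,r_n)|^{-1}\,\partial_{r_1}\cdots\partial_{r_n}\nu_\theta(C).$$

This does not depend on the order or the lengths of the generators. Any $n$ of the vectors $r_0,\dots,r_n$ have the same absolute determinant. By (14), each $\rho_{C_i}$ is therefore the same multiple of $\partial_{r_0}\cdots\partial_{r_n}\Phi_K$.

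Hence $\rho_C$ is unchanged when one generator is replaced by any combination of all the generators with strictly negative coefficients. Apply this twice, replacing first $r_1$ by $r_0$, and then $r_0$ by an arbitrary vector close to $r_1=-(r_0+r_2+\dots+r_n)$. We find that $\rho_C$ is locally constant in each generator, and hence locally constant on the set of ordered bases. That set has two components, which are exchanged by transposing two generators. So $\rho_C$ is one function $\rho$ for all simplicial cones $C$.

The simplex $\Delta A-U$ is of the form above, with the vectors $U-\delta_a$ in the role of the $r_i$. Thus $\rho$ is determined by (13) with $E=A$.

*Step 2: behavior at infinity.* For $0\ne v\in V$, Lemma 4.5(b) gives $\nabla\Phi_{[0,v]}(\theta)=\nu_\theta(H_v)\,v$. So $\Phi_{[0,v]}$ is constant in the directions orthogonal to $v$, and

$$\nu_\theta(H_v)=\sigma_v(\langle v,\theta\rangle)$$

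for some function $\sigma_v\ge0$. We claim that

$$\sigma_v(t)\to0\qquad(t\to-\infty). \tag{15}$$

For $v=\delta_a-\delta_b$, Lemma 4.5(b) and (13) with $E=\{a,b\}$ show that $\nu_\theta(H_v)$ is the convolution of $e^{\theta_a}/(e^{\theta_a}+e^{\theta_b})$ with $\phi$. This gives (15) in that case.

For general $v$, we have $\langle v,u\rangle<0$ whenever $u_a<u_b$ for all pairs with $v_a>0>v_b$. So $H_v$ is covered by the half-spaces $H_{\delta_a-\delta_b}$ of those pairs. Lemma 4.5(a), applied at $\theta=-tv$, yields

$$\sigma_v(-t\lVert v\rVert^2)\le\sum_{v_a>0>v_b}\sigma_{\delta_a-\delta_b}\bigl(-t(v_a-v_b)\bigr).$$

Letting $t\to\infty$ proves (15).

*Step 3: integration.* Let $C$ be generated by $r_1,\dots,r_n$, let $v_1,\dots,v_n$ be the dual basis, and write $\theta=\sum_it_ir_i$. Since $C\subseteq H_{v_i}$,

$$0\le\nu_\theta(C)\le\min_i\sigma_{v_i}(t_i). \tag{16}$$

Integrate $\partial_{r_1}\cdots\partial_{r_n}\nu_\theta(C)$ over the coordinate box $\prod_i[-\tau,t_i]$. The result is an alternating sum of values at the corners. Every corner other than $\theta$ has a coordinate equal to $-\tau$, so by (15) and (16) its contribution vanishes as $\tau\to\infty$. Consequently,

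$$\nu_\theta(C)=|\det(r_1,\dots,r_n)|\ \lim_{\tau\to\infty}\int_{\prod_i[-\tau,t_i]}\rho\Bigl(\sum_ix_ir_i\Bigr)\,dx.$$

By Step 1, the right side is the same for all likelihood orderings that satisfy the four principles.

The normal fan of a polytope can be subdivided into simplicial cones. By Lemma 4.5(b), $s_\theta(K)$ is therefore determined for all polytopes $K$, and by continuity for all $K$. Taking $K=J-U$ determines $F_J*\phi$ on $V$ up to an additive constant. Letting the support of $\phi$ shrink to the origin determines $F_J$ on $V$ up to a constant.

Every positive measure is $P_\theta$ for some $\theta\in V$. So all differences $\ell(J,P)-\ell(J,Q)$ are determined, and with them the relation $\succeq_J$. Since $\succeq^{le}$ satisfies the four principles, it is the only ordering that does. $\square$

## 5 CONCLUSION

The minimum information view of measure selection has long been supported by uniqueness theorems. We have shown that the likelihood of evidence view has one too. Compliance, pooling and continuity are all satisfied by the maximin ordering that underlies maximum entropy. Adding representation independence excludes that ordering and leaves exactly one other. It agrees with ordinary likelihood on precise data and with the usual likelihood on coarse data, and it applies to every closed convex set of measures.

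Two questions remain open. Our principles concern comparisons of likelihood, and we do not know whether properties (i)–(iv) of Theorem 3.1 characterize $I_{le}$ without reference to an ordering. We also have not determined the complexity of computing $I_{le}$. For a polytope $J\subseteq\Delta^+A$, the expectation in (5) can be estimated by solving random linear programs. Replacing $P$ by this expectation never decreases $L$, by the convexity of $F$, but the iteration need not reach a global maximum.
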